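# Limit Laws and the Optimal Rate for Distributed Stochastic Optimization Driven by Self-Repellent Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic approximation driven by a token that follows a self-repellent random walk (SRRW) on a graph. Hu, Doshi and Eun (2024a) proved a central limit theorem for this algorithm at the usual scale $\sqrt{\beta_n}$, where $\beta_n$ is the step size. They keep the repellence fixed and assume that the walk's empirical measure stays away from the boundary of the simplex. We prove that assumption, and we allow the repellence to grow polynomially. Below a saturation threshold we find the joint limit law of the optimization error and the empirical measure. The error is governed by three competing terms: their Gaussian term, a second Gaussian term, and an explicit deterministic bias. The bias eventually makes their recommended step sizes suboptimal. At and beyond the threshold, suitable step sizes give mean squared error $O(\beta_n^2)$ on strongly convex problems, in particular $O(1/n^2)$ in place of $1/n$. No choice of node sequence improves this order for the same recursion.

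## 1 Introduction

Agents on the nodes $\mathcal N$ of a graph wish to minimize $\sum_i\mu_iF(\theta,i)$ over $\theta\in\mathbb R^D$, where only agent $i$ can evaluate $F(\cdot,i)$. In a token algorithm the iterate travels along a walk $\{X_n\}$ and is updated by

$$\theta_{n+1}=\theta_n+\beta_{n+1}H(\theta_n,X_{n+1}).\tag{1}$$

The aim is to find a root $\theta^*$ of $h(\theta)=\sum_i\mu_iH(\theta,i)$. Stochastic gradient descent (SGD) is the case $H=-\nabla F$. We ask how much can be gained by changing the walk while leaving (1) as it is.

**Self-Repellent Random Walk.** Let $P$ be a reversible kernel with stationary law $\mu$. Doshi et al. (2023) introduced the kernel

$$K^{\alpha}_{ij}[x]=\frac{P_{ij}(x_j/\mu_j)^{-\alpha}}{\sum_{j'}P_{ij'}(x_{j'}/\mu_{j'})^{-\alpha}},\tag{2}$$

where $x$ is the empirical measure of the past. Hu et al. (2024a) used it to drive (1), updating $x$ with a second step size $\gamma_n$, and called the algorithm SA-SRRW. Their main result is a central limit theorem (CLT) for $(\theta_n-\theta^*)/\sqrt{\beta_n}$. The covariance is $O(1/\alpha^2)$ when $\beta_n=o(\gamma_n)$, is given implicitly when $\beta_n=\gamma_n$, and does not depend on $\alpha$ when $\gamma_n=o(\beta_n)$.

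Related CLTs cover general two-timescale recursions (Hu et al., 2024b), non-reversible samplers (Hu et al., 2025), and a score-based sampler whose stability can be proved (Hu et al., 2026). All have a fixed family of kernels and square-root scaling.

**Rates Beyond the Square Root.** Faster rates are known for *sampling*. Ding and Anantharam (2026) obtain error $O(\sqrt{\log n}/n)$ with a different walk, which keeps a counter on every directed edge. Without graph constraints, McNulty and Raban (2026) obtain expected error $O(1/n)$, and intermediate rates from time-varying repulsion. Time-varying $\alpha$ was also tried numerically by Doshi et al. (2023).

In optimization, the rate $1/n$ is known for deterministic inputs, namely cyclic passes (Gürbüzbalaban et al., 2019) and quasi-stochastic approximation (Chen et al., 2020); see also Laruelle and Pagès (2012). Variance-reduced token methods (Even, 2023) store gradients and change (1). None of these works describes the iterates of SA-SRRW under growing repellence.

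**Algorithm and Analysis Approach.** We analyze (1) with

$$X_{n+1}\sim K^{\alpha_n}_{X_n,\cdot}[x_n],\qquad x_{n+1}=x_n+\gamma_{n+1}(\delta_{X_{n+1}}-x_n).\tag{3}$$

When $\alpha_n\to\infty$, the derivatives of the kernel at $\mu$ diverge, so the CLTs above do not apply. We first control the walk globally by an exponential supermartingale built from the Dirichlet form of $P$. We then expand the noise to second order.

Several ingredients have precedents. Dirichlet forms appear in the invariant laws of self-repelling diffusions (Benaïm and Gauthier, 2017). One of our steps is a fluid-limit argument in the spirit of Dai (1995). We use Poisson equations as in Benveniste et al. (1990) and Fort (2015), and eliminate the fast variable as in Mokkadem and Pelletier (2006). Bias of the order of a step size is a known effect of Markov noise (Lauand and Meyn, 2023).

**Our Contributions.**

**1.** We prove that (3) is stable without truncation or restarts (Lemma 3.1).

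**2.** We find the joint limit law of $(\theta_n,x_n)$ for all polynomial schedules with $\alpha_n\gamma_n\to0$ (Theorem 3.3). Constant $\alpha_n>0$ gives the theorem of Hu et al. (2024a), under fewer assumptions and for a larger range of step sizes.

**3.** We prove the optimal mean squared error (MSE) $O(\beta_n^2)$ (Theorem 3.4). We also show that a bias in general prevents this rate when $\beta_n=o(\gamma_n)$ and $\alpha_n\gamma_n\to0$ slowly (Corollary 3.6).

**4.** For constant repellence we compute the covariance when $\beta_n=\gamma_n$. This proves the ordering of the three step-size cases that Hu et al. (2024a) observed numerically (Proposition 3.5).

## 2 Preliminaries and Model Setup

### 2.1 Basic Notations and Definitions

Let $N=|\mathcal N|\ge2$. The kernel $P$ is irreducible, aperiodic and reversible with respect to $\mu$. Write $\langle f,g\rangle=\sum_i\mu_if(i)g(i)$. Let $v_1,\dots,v_{N-1}$ be an orthonormal basis of mean-zero eigenfunctions of $P$, with eigenvalues $\lambda_k\in(-1,1)$. The indices $k,l$ always run over $1,\dots,N-1$. Put

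$$u_k=(\mu_iv_k(i))_{i\in\mathcal N},\qquad \sigma_k^2=\frac{1+\lambda_k}{1-\lambda_k}.$$

Let $\mathbf H$ be the matrix with rows $H(\theta^*,i)^T$, and let $g_k=\mathbf H^Tu_k$. A matrix is Hurwitz if its spectrum lies in the open left half-plane. We write $V<_LV'$ if $V'-V$ is positive semidefinite and nonzero. The initial state $(\theta_0,x_0,X_0)$ is deterministic, and $x_0$ is a probability vector with positive entries.

### 2.2 Key Assumptions and Discussions

**(A1)** Each $H(\cdot,i)$ is locally Lipschitz with at most linear growth.

**(A2)** $\gamma_n=(n+1)^{-a}$, $\beta_n=(n+1)^{-b}$ and $\alpha_n=\alpha(n+1)^c$, where $a,b\in(0,1]$, $c\ge0$ and $\alpha>0$.

The effective step size of the walk is $\eta_n=\alpha_n\gamma_n$. It separates four cases, each with a rate exponent $\zeta$.

| Case | Range | Meaning | $\zeta$ |
|---|---|---|---|
| (i) | $a-b<c<a$ | $\beta_n\ll\eta_n\ll1$ | $\min\{\zeta_1,\zeta_2,\zeta_3\}$ |
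| (ii) | $c=a-b$ | $\eta_n=\alpha\beta_n$ | $b/2$ |
| (iii) | $c<a-b$ | $\eta_n\ll\beta_n$ | $b/2$ |
| (iv) | $c\ge a$ | $\eta_n\ge\alpha$ | $\min\{a,b\}$ |

Here

$$\zeta_1=\frac b2+c,\qquad \zeta_2=b-\frac{a-c}2,\qquad \zeta_3=a.$$

**(A3)** $h(\theta^*)=0$, $h$ is differentiable at $\theta^*$ with Jacobian $A$, and $A_\zeta=A+\mathbb 1_{\{b=1\}}\zeta I$ is Hurwitz.

For unconditional convergence and MSE bounds we use a global condition.

**(G)** Each $H(\cdot,i)$ is globally Lipschitz, and $(\theta-\theta^*)^Th(\theta)\le-\rho\|\theta-\theta^*\|^2$ for all $\theta$, with $\rho>\mathbb 1_{\{b=1\}}\zeta$. In addition, either $b=1$, or $H=-\nabla F$ with every $F(\cdot,i)$ convex.

**Discussions on Assumptions.** Hu et al. (2024a) take $c=0$ and $a,b>1/2$. Then $\zeta=b/2$, cases (i)–(iii) are their three cases, and (A3) is their Hurwitz condition. Assumption (A1) is the regularity that they describe and use. We need neither their stability assumption on $x_n$ nor their additional assumption for case (iii). When $b=1$ and $A$ is Hurwitz, (A3) can be arranged by multiplying $H$ by a large constant. We omit $\alpha=0$, which is the base Markov chain.

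## 3 Asymptotic Analysis of the SA-SRRW Algorithm

Assumptions (A1)–(A3) are in force from now on. The proofs are in the appendices.

**Almost Sure Convergence and CLT.** We begin with the walk.

**Lemma 3.1.** *There is $\delta>0$ such that*

$$\sup_n\mathbb E\exp\big(\delta\,n^{a+\min\{a,c\}}\|x_n-\mu\|^2\big)<\infty.$$

*In particular, almost surely $x_n\to\mu$, and $\{x_n\}$ lies in a compact subset of the open simplex.*

**Theorem 3.2.** *Almost surely on $\{\sup_n\|\theta_n\|<\infty\}$, the limit set of $\{\theta_n\}$ is internally chain transitive for $\dot\theta=h(\theta)$. On that event $\theta_n$ therefore converges to a root if this ODE has a globally asymptotically stable equilibrium, or a strict Lyapunov function and isolated roots. Under (G), $\theta_n\to\theta^*$ almost surely, with no boundedness assumption.*

To state the main theorem, define

$$\omega_0=\mathbb 1_{\{c=0\}}\big(1-\tfrac12\mathbb 1_{\{a=1\}}\big),\qquad \omega_k=\omega_0+\alpha(1+\lambda_k),\qquad \mathcal L(U)=\int_0^\infty e^{tA_\zeta}Ue^{tA_\zeta^T}dt.$$

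With $\tau_l=\alpha\sigma_l^2/(2\omega_l)$ and $\iota=\lim_n1/\alpha_n$, let

$$d_k=\sum_l\langle v_k,v_l^2\rangle\Big[\tau_l\Big(\lambda_l+\frac{(1+\iota)(1+\lambda_k)}2\Big)-\frac{\lambda_l}{1-\lambda_l}\Big].\tag{4}$$

**Theorem 3.3.** *Suppose that $\{\theta_n\to\theta^*\}$ has positive probability, and condition on it. In cases (i)–(iii),*

$$\big(n^{\zeta}(\theta_n-\theta^*),\ n^{(a+c)/2}(x_n-\mu)\big)\xrightarrow{dist.}(\Theta,\mathsf X).$$

*The limit is jointly Gaussian, possibly degenerate, and $\mathsf X\sim N\big(0,\sum_k\frac{\sigma_k^2}{2\omega_k}u_ku_k^T\big)$.*

*(a) In case (i),*

$$\Theta=\mathbb 1_{\{\zeta=\zeta_1\}}Z+\mathbb 1_{\{\zeta=\zeta_2\}}\mathbf H^T\mathsf X+\mathbb 1_{\{\zeta=\zeta_3\}}\mathbf m,\tag{5}$$

*where $Z\sim N(0,V^{(1)})$ is independent of $\mathsf X$, and*

$$V^{(1)}=\mathcal L\Big(\sum_k\frac{\sigma_k^2}{\omega_k^2}g_kg_k^T\Big),\qquad \mathbf m=-A_\zeta^{-1}\sum_k\frac{\alpha d_k}{\omega_k}g_k.$$

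*(b) In case (ii), $\Theta$ is centered. With $R(s)=(\mathrm isI-A_\zeta)^{-1}$, its covariance is*

$$V^{(2)}=\sum_k\frac{\sigma_k^2}{2\pi}\int_{\mathbb R}\frac{s^2+\omega_0^2}{s^2+\omega_k^2}\,R(s)g_kg_k^TR(s)^*\,ds,\tag{6}$$

*and $\mathbb E[\Theta\mathsf X^T]=\sum_k\sigma_k^2\frac{\omega_k+\omega_0}{2\omega_k}(\omega_kI-A_\zeta)^{-1}g_ku_k^T$.*

*(c) In case (iii), $\Theta\sim N(0,V^{(3)})$ is independent of $\mathsf X$, with $V^{(3)}=\mathcal L(\sum_k\sigma_k^2g_kg_k^T)$.*

*In case (iv), the sequence $n^\zeta(\theta_n-\theta^*)$ is tight.*

The three terms of (5) have sizes

$$\frac{\sqrt{\beta_n}}{\alpha_n},\qquad \frac{\beta_n}{\sqrt{\alpha_n\gamma_n}},\qquad \gamma_n.$$

Only the first is visible in the range of Hu et al. (2024a). Thus (5) shows exactly how far their $1/\alpha^2$ law extends. When the second term dominates, the optimization error is asymptotically a linear function of the current sampling error, so the independence of the two timescales is lost. When the third dominates, the rescaled error has a deterministic limit.

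**The Optimal Rate.**

**Theorem 3.4.** *(a) Under (G), there is $C$ such that $\mathbb E\|\theta_n-\theta^*\|^2\le Cn^{-2\zeta}$ for all $n\ge1$. In particular, the MSE is $O(\beta_n^2)$ whenever $c\ge a\ge b$, and it is $O(1/n^2)$ for $a=b=c=1$.*

*(b) Suppose $H(\theta^*,i)\neq0$ for all $i$. There is $\delta>0$ such that, for every node sequence in (1) and every $n$,*

$$\max\{\|\theta_n-\theta^*\|,\|\theta_{n+1}-\theta^*\|\}\ge\delta\beta_{n+1}.$$

So no sampler, even one that ignores the graph, has MSE $o(\beta_n^2)$.

**Covariance and Rate Ordering.** For constant repellence, (6) completes the comparison of the three cases.

**Proposition 3.5.** *Let $c=0$, $1/2<b<1$ and $\mathbf H\ne0$. The covariances for $1/2<a<b$, for $a=b$ and for $a>b$ satisfy*

$$V^{(1)}<_LV^{(2)}<_LV^{(3)}.$$

*Moreover, $V^{(2)}$ decreases in $\alpha$ in the order $<_L$, and $\alpha V^{(2)}\to\sum_k\frac{g_kg_k^T}{2(1-\lambda_k)}$ as $\alpha\to\infty$.*

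Sufficiently fast growth of the repellence reverses this preference for $a<b$.

**Corollary 3.6.** *We have $\zeta\le b$, with equality exactly when $c\ge a\ge b$. If $a<b$, then $\zeta\le a$. If in addition $\max\{a-b/2,\,3a-2b\}<c<a$, then $n^a(\theta_n-\theta^*)\to\mathbf m$ in probability on $\{\theta_n\to\theta^*\}$.*

## 4 Examples

The experiments of Hu et al. (2024a) use $b=0.9$ and $a\in\{0.8,0.9,1\}$. Our results give the following exponents $2\zeta$ for the squared error. The column $c=0$ is their result.

| | $c=0$ | $c=0.1$ | $c=0.4$ | $c=0.75$ | $c=1$ |
|---|---|---|---|---|---|
| $a=0.8$ | 0.9 | 1.1 | 1.4 | 1.6 | 1.6 |
| $a=0.9$ | 0.9 | 1.0 | 1.3 | 1.65 | 1.8 |
| $a=1$ | 0.9 | 0.9 | 1.2 | 1.55 | 1.8 |

For $c>0$ the bias does not depend on $\alpha$, and it simplifies to

$$\mathbf m=-A_\zeta^{-1}\sum_{k,l}\frac{(1+\lambda_k-2\lambda_l)\langle v_k,v_l^2\rangle}{4(1+\lambda_k)(1-\lambda_l)}\,g_k.$$

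If $P_{ij}=\mu_j$, all $\lambda_k$ vanish. Since $\sum_lv_l(i)^2=1/\mu_i-1$, we get $\mathbf m=-\frac14A_\zeta^{-1}\sum_iH(\theta^*,i)$. For non-uniform $\mu$ this is generically nonzero.

## 5 Conclusion

Growing repellence improves the convergence exponent of SA-SRRW, up to the best exponent that recursion (1) permits. We have identified the limit law for every polynomial schedule with $\alpha_n\gamma_n\to0$. In case (iv) we prove rates but no limit law. Our MSE constants depend on the graph and the schedule, and we have not quantified that dependence.

## A Proof of Lemma 3.1

The following notation is used in all appendices. Let $\mathcal F_n=\sigma(X_0,\dots,X_n)$, and let $\|\cdot\|_p$ be the $L^p$ norm. We write $Z_n=O_*(t_n)$ if $\|Z_n\|_p=O(t_n)$ for every finite $p$, and define $o_*$ likewise. Constants $C$ do not depend on $n$. Set

$$f_n(i)=\frac{x_{n,i}/\mu_i-1}{\gamma_n},\qquad y_{n,k}=\langle f_n,v_k\rangle,\qquad \xi_{n,k}=v_k(X_n),\qquad \psi_j=\frac{\mathbb 1_{\{j\}}}{\mu_j}-1.$$

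Then $x_n-\mu=\gamma_n\sum_ky_{n,k}u_k$, and (3) becomes

$$f_{n+1}=(1-\epsilon_n)f_n+\psi_{X_{n+1}},\qquad y_{n+1}=(1-\epsilon_n)y_n+\xi_{n+1}.\tag{7}$$

Here $\epsilon_n=\gamma_n[1-(n+2)^a+(n+1)^a]\in[0,\gamma_n)$. It vanishes if $a=1$, and $\epsilon_n\sim\gamma_n$ if $a<1$.

### A.1 A deterministic lemma

Let $\mathcal N_i=\{j:P_{ij}>0\}$. Write $\operatorname{osc}g=\max g-\min g$, and let $\operatorname{osc}_ig$ be the oscillation of $g$ on $\mathcal N_i$. The next lemma says that if a profile has large oscillation, every long path sees large local oscillation.

**Lemma A.1.** *There are $\delta_0>0$ and $T_0\ge1$ with the following property. Let $T\ge T_0$, and let $i_0,\dots,i_T$ satisfy $i_{s+1}\in\mathcal N_{i_s}$. Let $\phi_s=\phi_{s-1}+w_s\mathbb 1_{\{i_s\}}/\mu_{i_s}$, with $w_s\in[1,2]$. If $\operatorname{osc}\phi_0\ge T$, then*

$$\sum_{s=0}^{T-1}\min\{T,\operatorname{osc}_{i_s}\phi_s\}\ge\delta_0T^2.$$

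*Proof.* Otherwise there are examples with $T\to\infty$ for which the sum is $o(T^2)$. Pass to a subsequence along which the functions

$$t\mapsto T^{-1}\#\{1\le s\le tT:i_s=i\},\qquad t\mapsto T^{-1}\big(\phi_{\lfloor tT\rfloor}(i)-\phi_0(i)\big)$$

converge uniformly on $[0,1]$ to nondecreasing Lipschitz functions $n_i$ and $\ell_i$. We may also assume that $(\phi_0(j)-\phi_0(j'))/T\to D_{jj'}\in[-\infty,\infty]$ for all $j,j'$. For almost every $t$,

$$\sum_i\dot n_i=1,\qquad \dot n_i\le\mu_i\dot\ell_i\le2\dot n_i,\qquad \dot n_i\le\sum_{j\in\mathcal N_i}\dot n_j.\tag{8}$$

The last inequality holds because a visit to $i$ is followed by a visit to $\mathcal N_i$. Since the sum in the lemma is $o(T^2)$,

$$\int_0^1\min\{1,|D_{jj'}+\ell_j-\ell_{j'}|\}\,dn_i=0\qquad(j,j'\in\mathcal N_i).$$

A Lipschitz function has zero derivative almost everywhere on a level set. Hence, for almost every $t$, $\dot n_i(t)>0$ implies

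$$D_{jj'}+\ell_j(t)-\ell_{j'}(t)=0\quad\text{and}\quad\dot\ell_j(t)=\dot\ell_{j'}(t)\qquad(j,j'\in\mathcal N_i).\tag{9}$$

At such a time, (8) gives one neighbor $j$ with $\dot n_j>0$. Then (8) and (9) give the same for all neighbors. By irreducibility, all $\dot n_i(t)$ are positive for almost every $t$.

Letting $t\downarrow0$ in (9) yields $D_{jj'}=0$ whenever $j$ and $j'$ have a common neighbor, that is, whenever $(P^2)_{jj'}>0$. Since $P^2$ is irreducible, $\operatorname{osc}\phi_0=o(T)$. This is a contradiction. ∎

### A.2 The exponential bound

**Step 1: a corrected Dirichlet form.** Let $\mathcal E(f)=\frac12\langle f,(I-P)f\rangle$, which is comparable to $\|f\|^2$ on mean-zero functions. Define

$$\Psi_n=\mathcal E(f_n)+Pf_n(X_n)+C_0,$$

with $C_0$ so large that always $\Psi_n\ge\frac12\mathcal E(f_n)$. With $j=X_{n+1}$, reversibility and (7) give

$$\mathcal E(f_{n+1})+Pf_{n+1}(j)=(1-\epsilon_n)^2\mathcal E(f_n)+(1-\epsilon_n)f_n(j)+\mathcal E(\psi_j)+P\psi_j(j).$$

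The first two terms on the right sum to at most $(1-\epsilon_n)(\mathcal E(f_n)+f_n(j))$, and $\mathcal E(f_n)+f_n(j)$ is bounded below. Therefore, for a constant $C_1>0$,

$$\Psi_{n+1}\le\Psi_n+f_n(X_{n+1})-Pf_n(X_n)+C_1.\tag{10}$$

**Step 2: one transition.** Let $0<\kappa\le\mu_{\min}\eta_n$. The function $\varphi(u)=e^{\kappa u}(1+\gamma_nu)^{-\alpha_n}$ has logarithmic derivative $\kappa-\eta_n/(1+\gamma_nu)$. It is thus nonincreasing where $0<1+\gamma_nu\le1/\mu_{\min}$, a range that contains all values of $f_n$. Two nonincreasing functions of $f_n$ are nonnegatively correlated under $P(X_n,\cdot)$, so

$$\mathbb E[e^{\kappa f_n(X_{n+1})}\mid\mathcal F_n]=\frac{P[\varphi(f_n)]}{P[e^{-\kappa f_n}\varphi(f_n)]}(X_n)\le\frac1{P[e^{-\kappa f_n}](X_n)}.$$

Some $j\in\mathcal N_{X_n}$ has $|f_n(j)-Pf_n(X_n)|\ge\frac12\operatorname{osc}_{X_n}f_n$. Also $e^{-u}\ge1-u+\frac13\min\{1,|u|\}^2$ for all real $u$. Hence, for some $\delta_1>0$ depending only on $P$,

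$$\log P[e^{-\kappa f_n}](X_n)+\kappa Pf_n(X_n)\ge D_n:=\delta_1\min\{1,\kappa\operatorname{osc}_{X_n}f_n\}^2.$$

Together with (10), this gives

$$\mathbb E[e^{\kappa\Psi_{n+1}+D_n}\mid\mathcal F_n]\le e^{\kappa\Psi_n+C_1\kappa}.\tag{11}$$

**Step 3: one window.** Fix $R\ge T_0$ with $\delta_1\delta_0^2R^2\ge8C_1$. Put

$$\kappa_n=\kappa_0(n+1)^{-(a-c)_+},\qquad \kappa_0=\min\{\mu_{\min}\alpha/2,\ 1/(4R^2)\}.$$

For a window starting at $n$, take $\kappa=\kappa_n$ and $T=\lceil R/\sqrt\kappa\rceil$. Then $\kappa T\le1$ and $R^2\le\kappa T^2\le4R^2$. For large $n$ we also have $T\le n$ and $T\gamma_n\le1/2$. In particular, (11) holds with this $\kappa$ throughout the window.

Let $\Pi_s=\prod_{j=n}^{n+s-1}(1-\epsilon_j)\in[1/2,1]$. Up to additive constants, the functions $\phi_s=f_{n+s}/\Pi_s$ satisfy the recursion in Lemma A.1. On $\{\operatorname{osc}f_n\ge T\}$, that lemma and Cauchy–Schwarz give, along every path,

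$$\sum_{s=n}^{n+T-1}D_s\ge\tfrac14\delta_1\delta_0^2\kappa^2T^3\ge2u,\qquad u:=C_1\kappa T\le C_1.$$

Iterating (11) gives $\mathbb E[e^{\kappa\Psi_{n+T}}\mid\mathcal F_n]\le e^{-u}e^{\kappa\Psi_n}$ on this event. On its complement, the same bound holds with $e^u$ in place of $e^{-u}$, and $\kappa\Psi_n\le C_2$ for a constant $C_2$. Since $e^u-e^{-u}=(1-e^{-u})(1+e^u)$,

$$\mathbb Ee^{\kappa\Psi_{n+T}}\le e^{-u}\,\mathbb Ee^{\kappa\Psi_n}+(1-e^{-u})(1+e^{C_1})e^{C_2}.$$

The right side is a convex combination. As $\kappa_n$ is nonincreasing and $\Psi_n\ge0$, it follows that $\mathbb Ee^{\kappa_n\Psi_n}$ is bounded along the endpoints of consecutive windows. Within a window it grows by a factor of at most $e^{C_1}$, by (11).

Finally, $\kappa_n\Psi_n\ge\delta n^{a+\min\{a,c\}}\|x_n-\mu\|^2$ for some $\delta>0$. Almost sure convergence follows from Borel–Cantelli. Every $x_n$ has positive entries, so the compactness claim follows too. ∎

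In particular,

$$y_n=O_*(\eta_n^{-1/2})\ \text{ if }c<a,\qquad y_n=O_*(1)\ \text{ if }c\ge a.\tag{12}$$

## B Decomposition of the Noise

Let $\Lambda$, $S$ and $\Omega$ be diagonal with entries $1+\lambda_k$, $\sigma_k^2$ and $\omega_k$. Let $d=(d_k)$.

**Lemma B.1.** *If $c<a$, then*

$$\xi_{n+1}=-\eta_n\Lambda y_n+M_{n+1}+q_n-q_{n+1}+\eta_n(d+o_*(1)).\tag{13}$$

*Here $M_n=O_*(1)$ is a martingale difference sequence and $q_n=O_*(1)$ is adapted. For some constant matrices $S_k$,*

$$\mathbb E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]=S+\sum_kS_k\xi_{n,k}+o_*(1).\tag{14}$$

*Proof.* Write $Z_n\equiv Z_n'$ if

$$Z_n-Z'_n=m_{n+1}+p_n-p_{n+1}+o_*(\eta_n),$$

where $m_n=o_*(1)$ is a martingale difference sequence and $p_n=O_*(1)$ is adapted. This relation is preserved by linear combinations with constant coefficients. By (A2),

$$\epsilon_n+\frac1n=O(\eta_n),\qquad \frac1{\eta_n}\Big(\epsilon_n+\frac{a-c}{2n}\Big)\to\frac{\omega_0}\alpha.\tag{15}$$

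Put $Y_n=\sqrt{\eta_n}\,y_n$. By (7) and (12), $Y_n=O_*(1)$ and $Y_{n+1}-Y_n=O_*(\sqrt{\eta_n})$.

**Step 1: the kernel.** Let $K_n=K^{\alpha_n}[x_n]$, $w_n=\eta_nf_n=O_*(\sqrt{\eta_n})$, and $\Gamma(g,g')=P(gg')-(Pg)(Pg')$. The weight in (2) is $W=(1+w_n/\alpha_n)^{-\alpha_n}$, and $K_ng=Pg+\Gamma(g,W)/PW$. For fixed $g$, Taylor expansion gives

$$(K_n-P)g=-\Gamma(g,w_n)-\Gamma(g,w_n)Pw_n+\frac{1+\iota}2\Gamma(g,w_n^2)+o_*(\eta_n).\tag{16}$$

Indeed, with $1/\alpha_n$ in place of $\iota$, the error is at most $C\|w_n\|^3$. For small $\|w_n\|$ this holds uniformly in $\alpha_n\ge\alpha$. For other $w_n$ it holds because $K_ng$ is bounded.

**Step 2: averaging over the position.** For mean-zero $g$, let $\hat g$ be the mean-zero solution of $(I-P)\hat g=g$. For any adapted scalars $\phi_n$,

$$\begin{aligned}\phi_ng(X_n)={}&\phi_n\hat g(X_n)-\phi_{n+1}\hat g(X_{n+1})+\phi_n[\hat g(X_{n+1})-K_n\hat g(X_n)]\\&+\phi_n(K_n-P)\hat g(X_n)+(\phi_{n+1}-\phi_n)\hat g(X_{n+1}).\end{aligned}\tag{17}$$

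If $\phi_n=\eta_nQ(Y_n)$ for a polynomial $Q$, the second line is $O_*(\eta_n^{3/2})$. Hence, for every function $g$,

$$\eta_nQ(Y_n)g(X_n)\equiv\eta_nQ(Y_n)\langle g,1\rangle,\qquad \eta_ng(X_{n+1})\equiv\eta_n\langle g,1\rangle.\tag{18}$$

The second relation follows from the first by telescoping.

Next take $\phi_n=\eta_ny_{n,k}$ and $g=v_l$ in (17). We have

$$\phi_{n+1}-\phi_n=\eta_nv_k(X_{n+1})+o_*(\eta_n),\qquad \langle\Gamma(v_k,v_l),1\rangle=(1-\lambda_k^2)\delta_{kl}.$$

Applying (16) and (18) to the second line of (17) gives

$$\eta_ny_{n,k}v_l(X_n)\equiv-(1+\lambda_l)\eta_nY_{n,k}Y_{n,l}+\frac{\eta_n\delta_{kl}}{1-\lambda_l}.\tag{19}$$

The same formula for $\phi_{n+1}-\phi_n$, with telescoping and (18), gives

$$\eta_ny_{n,k}v_l(X_{n+1})\equiv\eta_ny_{n,k}v_l(X_n)-\eta_n\delta_{kl}.\tag{20}$$

**Step 3: averaging the quadratic terms.** By (7), (15) and (18)–(20),

$$\begin{aligned}0&\equiv Y_{n+1,k}Y_{n+1,l}-Y_{n,k}Y_{n,l}\\&\equiv\eta_n\Big[-\frac{2\omega_0}\alpha Y_{n,k}Y_{n,l}+y_{n,k}\xi_{n+1,l}+y_{n,l}\xi_{n+1,k}+\xi_{n+1,k}\xi_{n+1,l}\Big]\\&\equiv\eta_n\Big[-\frac{\omega_k+\omega_l}\alpha Y_{n,k}Y_{n,l}+\sigma_k^2\delta_{kl}\Big].\end{aligned}$$

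Consequently,

$$\eta_nY_{n,k}Y_{n,l}\equiv\eta_n\tau_l\delta_{kl},\qquad \eta_ny_{n,k}v_l(X_n)\equiv\eta_n\delta_{kl}\Big[\frac1{1-\lambda_l}-(1+\lambda_l)\tau_l\Big].\tag{21}$$

**Step 4: conclusion.** Taking $\phi_n=1$ in (17) gives

$$\xi_{n+1,k}\equiv v_k(X_n)\equiv M^0_{n+1,k}+\frac{(K_n-P)v_k(X_n)}{1-\lambda_k},\qquad M^0_{n+1,k}=\frac{v_k(X_{n+1})-K_nv_k(X_n)}{1-\lambda_k}.$$

Let $t_{kl}=\langle v_k,v_l^2\rangle$. By reversibility,

$$\langle\Gamma(v_k,v_l),v_l\rangle=(1-\lambda_k)\lambda_lt_{kl},\qquad \langle\Gamma(v_k,v_l^2),1\rangle=(1-\lambda_k^2)t_{kl}.$$

Expand $w_n$ and $\Gamma(v_k,v_l)$ in the basis $1,v_1,\dots,v_{N-1}$. Then (18) and (21) yield

$$\begin{aligned}\Gamma(v_k,w_n)(X_n)&\equiv(1-\lambda_k^2)\eta_ny_{n,k}+\eta_n(1-\lambda_k)\sum_lt_{kl}\lambda_l\Big[\frac1{1-\lambda_l}-(1+\lambda_l)\tau_l\Big],\\ \big(\Gamma(v_k,w_n)Pw_n\big)(X_n)&\equiv\eta_n(1-\lambda_k)\sum_lt_{kl}\lambda_l^2\tau_l,\\ \Gamma(v_k,w_n^2)(X_n)&\equiv\eta_n(1-\lambda_k^2)\sum_lt_{kl}\tau_l.\end{aligned}$$

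Substituting these in (16) gives (13), with $d$ as in (4) and $M_n=M_n^0+o_*(1)$.

The conditional covariance of $M_{n+1,k}$ and $M_{n+1,l}$ is therefore

$$\frac{\Gamma(v_k,v_l)(X_n)}{(1-\lambda_k)(1-\lambda_l)}+o_*(1).$$

The leading function has $\mu$-mean $\sigma_k^2\delta_{kl}$. Expanding it in the eigenbasis gives (14). ∎

It follows that in all four cases, for some $\delta>0$,

$$\xi_{n+1}=M_{n+1}+q_n-q_{n+1}+\chi_n,\qquad M_n,q_n=O_*(1),\quad\chi_n=O_*(n^{-\delta}).\tag{22}$$

For $c<a$ this is (13), with $\chi_n=O_*(\sqrt{\eta_n})$. For $c\ge a$, take $M_n=0$, $q_n=-y_n$ and $\chi_n=\epsilon_ny_n$ in (7).

## C Proof of Theorem 3.2

Let $G(\theta)$ be the matrix with columns $\sum_i\mu_iv_k(i)H(\theta,i)$. Then

$$H(\theta,X_{n+1})=h(\theta)+G(\theta)\xi_{n+1}.$$

Write $G=G(\theta^*)$, whose columns are the $g_k$, and $\Delta_n=\theta_n-\theta^*$.

Let $n'$ be the first index with $\sum_{s=n}^{n'-1}\beta_{s+1}\ge1$, and put

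$$\Xi_n=\max_{n\le m\le n'}\Big\|\sum_{s=n}^{m-1}\beta_{s+1}\xi_{s+1}\Big\|.$$

Insert (22). The martingale contributes $O_*(\sqrt{\beta_n})$, by Burkholder's inequality. After summation by parts, the other terms contribute at most $C\sup_{s\ge n}(\beta_s\|q_s\|+\|\chi_s\|)$. Any sequence that is $O_*(n^{-\delta})$ tends to zero almost surely, by Borel–Cantelli. Thus $\Xi_n\to0$ almost surely.

Along a bounded path, $G(\theta_s)$ has uniformly bounded size and total variation on these windows. Another summation by parts bounds the partial sums of $\beta_{s+1}G(\theta_s)\xi_{s+1}$ by a path-dependent constant times $\Xi_n$. Theorem F.1 now gives the first two assertions.

Under (G), we have $1+\|\Delta_s\|\le C(1+\|\Delta_n\|)$ on the window. The same partial sums are then at most $C(1+\|\Delta_n\|)\Xi_n$. Comparison with the ODE by Gronwall's lemma gives, for $n\le m\le n'$,

$$\|\Delta_m\|\le e^{-\rho\sum_{s=n}^{m-1}\beta_{s+1}}\|\Delta_n\|+C(\Xi_n+\beta_n)(1+\|\Delta_n\|).$$

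Iterating over consecutive windows shows that $\Delta_n\to0$. ∎

## D Proofs of Theorems 3.3 and 3.4

### D.1 Linear recursions

**Lemma D.1.** *Let $t_n=\beta_{n+1}$, or let $t_n=\eta_n$ with $c<a$. Let $\nu\in\mathbb R$, and let $J_n\to J$ be deterministic matrices such that $J_\nu=J+\nu\lim_n(nt_n)^{-1}I$ is Hurwitz. Suppose that, for large $n$, square-integrable variables satisfy*

$$z_{n+1}=(I+t_nJ_n)z_n+t_n(m_{n+1}+p_n-p_{n+1}+r_n),$$

*where $m_n$ is a martingale difference sequence.*

*(a) With $C$ depending only on $(t_n)$, $(J_n)$ and $\nu$,*

$$\limsup_nn^\nu\|z_n\|_2\le C\limsup_nn^\nu\big(\sqrt{t_n}\|m_{n+1}\|_2+t_n\|p_n\|_2+\|r_n\|_2\big).$$

*(b) Let $c<a$ and $m_{n+1}=U_nM_{n+1}$, with $U_n$ deterministic. Suppose that $n^\nu\sqrt{t_n}\,U_n\to U$, that $n^\nu t_n\|p_n\|_2\to0$, and that $n^\nu r_n$ tends in $L^2$ to a constant $r$. Then, conditionally on any event of positive probability,*

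$$n^\nu z_n\xrightarrow{dist.}N(-J_\nu^{-1}r,V),\qquad J_\nu V+VJ_\nu^T+USU^T=0.$$

*Two such recursions with steps $t'_n=o(t_n)$ converge jointly, to independent limits.*

*Proof.* The variable $\bar z_n=n^\nu(z_n+t_np_n)$ satisfies

$$\bar z_{n+1}=(I+t_n\bar J_n)\bar z_n+t_n(n+1)^\nu(m_{n+1}+r_n'),$$

where $\bar J_n\to J_\nu$ and $\|r_n'-r_n\|\le Ct_n(\|p_n\|+\|p_{n+1}\|)$. In a Lyapunov norm for $J_\nu$, we have $\|I+t_n\bar J_n\|\le1-\delta t_n$ for large $n$. So the ordered products $\Phi_{n,s}=\prod_{s<j<n}(I+t_j\bar J_j)$ are bounded, tend to zero for fixed $s$, and satisfy

$$\limsup_n\sum_{s<n}t_s\|\Phi_{n,s}\|\,e_s\le C\limsup_ne_n\tag{23}$$

for every nonnegative sequence $e_s$. Part (a) follows from (23) and the orthogonality of martingale differences.

For (b), split $\bar z_n$ into a martingale part and the rest. The rest tends to $-J_\nu^{-1}r$ in $L^2$, as we see by subtracting this constant and applying (a). The martingale part is $\sum_{s<n}\sqrt{t_s}\,\Phi_{n,s}\bar U_sM_{s+1}$, with $\bar U_s\to U$. The fourth moments of its summands have sum tending to zero, by (23). Its conditional covariance $V_n$ satisfies

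$$V_{n+1}=(I+t_n\bar J_n)V_n(I+t_n\bar J_n)^T+t_n\bar U_n\mathbb E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]\bar U_n^T.$$

Hence $V_n-V$ satisfies a recursion of the form in the lemma. Its limiting operator $W\mapsto J_\nu W+WJ_\nu^T$ is Hurwitz, and by (14) its input is $\sum_kUS_kU^T\xi_{n,k}+o_*(1)$. Write $\xi_n=\xi_{n+1}+(\xi_n-\xi_{n+1})$ and use (22). Part (a), with exponent zero, gives $V_n\to V$ in $L^2$. Theorem F.2 now applies.

For two recursions, the conditional cross-covariance has $L^1$ norm at most $C\sum_{s<n}t_s\|\Phi_{n,s}\|\sqrt{t'_s/t_s}$. This tends to zero by (23). ∎

### D.2 The linearized iterate

Define $L_0=0$ and

$$L_{n+1}=(I+\beta_{n+1}A)L_n+\beta_{n+1}G\xi_{n+1}.$$

**Lemma D.2.** *In all four cases $\|L_n\|_2=O(n^{-\zeta})$. The conclusions of Theorem 3.3 hold with $L_n$ in place of $\theta_n-\theta^*$, conditionally on any event of positive probability.*

*Proof.* Each application of Lemma D.1(b) below also gives the corresponding $L^2$ bound, by part (a).

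**The empirical measure.** For $c<a$, (7) and (13) give

$$y_{n+1}=(I-\epsilon_nI-\eta_n\Lambda)y_n+M_{n+1}+q_n-q_{n+1}+\eta_n(d+o_*(1)).\tag{24}$$

Apply Lemma D.1 with $t_n=\eta_n$, $\nu=-(a-c)/2$, $p_n=q_n/\eta_n$ and $r_n=O_*(1)$. By (15), $J_\nu=-\Omega/\alpha$. Also $U=\alpha^{-1/2}I$ and $r=0$. Thus $n^{-(a-c)/2}y_n$ converges to $N(0,\frac12S\Omega^{-1})$, which gives the law of $\mathsf X$.

**Case (iii).** In (22), $\chi_n=O_*(\sqrt{\eta_n})=o_*(n^{-b/2})$. Apply Lemma D.1 to $L_n$ with $t_n=\beta_{n+1}$, $\nu=b/2$, $U=G$ and $r=0$. The limit is $N(0,V^{(3)})$. It is independent of $\mathsf X$ because $\eta_n=o(\beta_n)$.

**Case (ii).** Apply Lemma D.1 to $z_n=(L_n,\beta_ny_n)$, with $t_n=\beta_{n+1}$ and $\nu=b/2$. Since $\eta_n=\alpha\beta_n$, equations (13), (15) and (24) give

$$J_\nu=\begin{pmatrix}A_\zeta&-\alpha G\Lambda\\0&-\Omega\end{pmatrix},\qquad U=\begin{pmatrix}G\\I\end{pmatrix},\qquad r=0.$$

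By Plancherel's theorem, $V=\frac1{2\pi}\int B(s)SB(s)^*ds$, where $B(s)=(\mathrm isI-J_\nu)^{-1}U$. The upper block of the $k$th column of $B(s)$ is

$$\frac{\mathrm is+\omega_0}{\mathrm is+\omega_k}R(s)g_k,$$

which proves (6). The off-diagonal block of the Lyapunov equation is

$$A_\zeta V_{12}-V_{12}\Omega-\tfrac\alpha2G\Lambda S\Omega^{-1}+GS=0.$$

Solving it column by column gives the stated cross-covariance.

**Case (iv).** Put $\hat L_n=L_n-\beta_nGy_n$. By (7), in every case,

$$\hat L_{n+1}=(I+\beta_{n+1}A)\hat L_n+\beta_{n+1}B_nGy_n,\qquad B_n=\Big(\epsilon_n+\frac{\beta_n}{\beta_{n+1}}-1\Big)I+\beta_nA.\tag{25}$$

Here $B_n=O(\beta_n+\gamma_n)$. In case (iv) we have $y_n=O_*(1)$, so Lemma D.1(a) gives the bound.

**Case (i).** First,

$$\beta_nGy_n=\frac{\beta_n}{\gamma_n}\mathbf H^T(x_n-\mu)=O_*(n^{-\zeta_2}).$$

This supplies the middle term of (5).

To treat $\hat L_n$, let $Q_n=B_nG(\epsilon_nI+\eta_n\Lambda)^{-1}$ and $\vartheta_n=(\beta_n+\gamma_n)/\eta_n$. The explicit forms of the sequences give $Q_n=O(\vartheta_n)$, $Q_{n+1}-Q_n=O(\vartheta_n/n)$, and

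$$\sqrt{\beta_n}\,\vartheta_n=O(n^{-\zeta_1})+o(n^{-\zeta_2}),\qquad \eta_n\vartheta_n=O(n^{-\zeta_3})+o(n^{-\zeta_2}).\tag{26}$$

By (24), the input of (25) is

$$B_nGy_n=Q_nM_{n+1}+p_n-p_{n+1}+\eta_nQ_n(d+o_*(1))+(Q_{n+1}-Q_n)(y_{n+1}+q_{n+1}),$$

with $p_n=Q_n(y_n+q_n)$. Both $\beta_np_n$ and the last term are $O_*(\beta_n\vartheta_n/\sqrt{\eta_n})$. This is $o_*(n^{-\zeta})$, by (26) and $\beta_n=o(\eta_n)$.

If $a<b$, then $B_n/\gamma_n\to I$ and $n^cQ_n\to G\Omega^{-1}$. Lemma D.1(b) applies with $t_n=\beta_{n+1}$, $\nu=\zeta$, $J_\nu=A_\zeta$ and

$$U=\mathbb 1_{\{\zeta=\zeta_1\}}G\Omega^{-1},\qquad r=\mathbb 1_{\{\zeta=\zeta_3\}}\alpha G\Omega^{-1}d.$$

If $a\ge b$, then $\zeta=\zeta_2<\min\{\zeta_1,\zeta_3\}$. Now (26) gives $U=0$ and $r=0$, so the same formulas hold.

Thus $n^\zeta\hat L_n$ converges to the sum of the first and third terms of (5). The limit is independent of $\mathsf X$ because $\beta_n=o(\eta_n)$. ∎

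### D.3 The nonlinear remainder

Let $E_n=G(\theta_n)-G$. With $q_n$ from (22), define the adapted sequence

$$W_n=\Delta_n-L_n+\beta_nE_nq_n.$$

Direct substitution gives

$$W_{n+1}=W_n+\beta_{n+1}\big[h(\theta_n)-AL_n+E_nM_{n+1}+r_n\big],\tag{27}$$

where

$$r_n=(E_{n+1}-E_n)q_{n+1}+E_n\chi_n+(1-\beta_n/\beta_{n+1})E_nq_n.$$

We estimate (27) on decreasing events $\mathcal A_n\in\mathcal F_n$. For Theorem 3.3 we take

$$\mathcal A_n=\{\|\Delta_s\|\le R\text{ for }n_0\le s\le n\},\qquad R\le1.$$

For Theorem 3.4 we take the whole probability space. In both settings, on $\mathcal A_n$,

$$\|\Delta_n\|\le Cn^C,\qquad \|E_n\|+\|h(\theta_n)\|\le C\|\Delta_n\|,\qquad \|E_{n+1}-E_n\|\le C\beta_n(1+\|\Delta_n\|).$$

Only the first bound under (G) needs an argument. If $b=1$, it follows from $1+\|\Delta_{n+1}\|\le(1+C/n)(1+\|\Delta_n\|)$. In the convex case, small gradient steps are nonexpansive, so $\|\Delta_{n+1}\|\le\|\Delta_n\|+C\beta_{n+1}$ for large $n$.

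Write $[Z]_n=\|Z\mathbb 1_{\mathcal A_n}\|_2$. If $Z_n=O_*(n^{-\delta})$ with $\delta>0$, then $\mathbb P(\|Z_n\|>n^{-\delta/2})$ decays faster than every power of $n$. The polynomial bound on $\Delta_n$ therefore gives

$$\big[\|Z_n\|\,\Delta_n\big]_n\le n^{-\delta/2}[\Delta_n]_n+O(n^{-2}).$$

Applying this term by term yields, for large $n$,

$$[\beta_nE_nq_n]_n+\sqrt{\beta_n}\,[E_nM_{n+1}]_n+[r_n]_n\le C\beta_n+o(1)[\Delta_n]_n.\tag{28}$$

Put $e_n=[W_n]_n$ and $s_n=n^{-\zeta}\ge\beta_n$. By (28) and Lemma D.2, for large $n$,

$$[\Delta_n]_n\le C(e_n+s_n).\tag{29}$$

**Proof of Theorem 3.3.** By (A3), there is an inner product in which $(z,Az)\le-\rho_1\|z\|^2$, with $\rho_1>\mathbb 1_{\{b=1\}}\zeta$. Work in its norm, and fix $\rho_2$ strictly between $\mathbb 1_{\{b=1\}}\zeta$ and $\rho_1$. Given $\varepsilon>0$, choose $R$ so that $\|h(\theta_n)-A\Delta_n\|\le\varepsilon\|\Delta_n\|$ on $\mathcal A_n$.

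Write $h(\theta_n)-AL_n+r_n=AW_n+r_n'$. By (28) and (29), for large $n$,

$$[r_n']_n+\sqrt{\beta_n}\,[E_nM_{n+1}]_n\le C\big(\beta_n+\varepsilon(e_n+s_n)\big).$$

Square (27) and take expectations on $\mathcal A_n\supseteq\mathcal A_{n+1}$. The product of $W_n$ with $E_nM_{n+1}$ has mean zero. For small $\varepsilon$ and large $n$, Young's inequality gives

$$e_{n+1}^2\le(1-2\rho_2\beta_{n+1})e_n^2+C\beta_{n+1}(\beta_n^2+\varepsilon^2s_n^2),$$

with $C$ independent of $\varepsilon$ and $n_0$. Apply Lemma D.1(a), with $\nu=2\zeta$, to the corresponding scalar recursion. Using (28) once more, we obtain

$$\limsup_nn^\zeta[\Delta_n-L_n]_n\le C\big(\varepsilon+\mathbb 1_{\{\zeta=b\}}\big).$$

As $n_0\to\infty$, the events $\bigcap_n\mathcal A_n$ increase to an event containing $\{\theta_n\to\theta^*\}$. Markov's inequality therefore gives, for every $t>0$,

$$\limsup_n\mathbb P\big(n^\zeta\|\Delta_n-L_n\|>t,\ \lim_s\theta_s=\theta^*\big)\le\frac{C(\varepsilon+\mathbb 1_{\{\zeta=b\}})^2}{t^2}.$$

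In cases (i)–(iii) we have $\zeta<b$. Letting $\varepsilon\downarrow0$ shows that $n^\zeta(\Delta_n-L_n)\to0$ in conditional probability. In case (iv) the bound gives tightness. Lemma D.2 completes the proof. ∎

**Proof of Theorem 3.4.** (a) Use the Euclidean norm. By (G),

$$W_n^Th(\theta_n)\le W_n^Th(\theta^*+W_n)+C\|W_n\|\|\Delta_n-W_n\|\le-\rho\|W_n\|^2+C\|W_n\|\|\Delta_n-W_n\|.$$

By Lemma D.2, (28) and (29), each of $\Delta_n-W_n$, $AL_n$, $r_n$ and $\sqrt{\beta_n}E_nM_{n+1}$ has $L^2$ norm at most $Cs_n+o(1)e_n$. Fix $\rho_2$ strictly between $\mathbb 1_{\{b=1\}}\zeta$ and $\rho$. Squaring (27) gives, for large $n$,

$$e_{n+1}^2\le(1-2\rho_2\beta_{n+1})e_n^2+C\beta_{n+1}s_n^2.$$

Thus $e_n=O(s_n)$, and (29) gives the claim.

(b) By continuity, choose $\delta>0$ so that $\|H(\theta,i)\|\ge2\delta$ for all $i$ whenever $\|\theta-\theta^*\|\le\delta$. If $\|\Delta_n\|<\delta\beta_{n+1}$, then (1) gives $\|\Delta_{n+1}\|\ge2\delta\beta_{n+1}-\|\Delta_n\|\ge\delta\beta_{n+1}$. ∎

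## E Proofs of the Ordering Results

**Proof of Proposition 3.5.** Here $A_\zeta=A$ in all three cases, and $\omega_0=1$ in the first two. Plancherel's theorem gives $\mathcal L(U)=\frac1{2\pi}\int R(s)UR(s)^*ds$. So $V^{(1)}$, $V^{(2)}$ and $V^{(3)}$ all have the form (6), with respective scalar weights

$$\frac1{\omega_k^2}<\frac{s^2+1}{s^2+\omega_k^2}<1\qquad(s\ne0),$$

where $\omega_k=1+\alpha(1+\lambda_k)$. Some $g_k$ is nonzero, which proves the ordering. The middle weight strictly decreases in $\alpha$, which proves monotonicity.

The matrix $(s^2+1)R(s)g_kg_k^TR(s)^*$ is bounded and tends to $g_kg_k^T$ as $|s|\to\infty$. Substituting $s=\omega_kt$ and using dominated convergence gives

$$\alpha V^{(2)}\to\sum_k\frac{\sigma_k^2}{2(1+\lambda_k)}g_kg_k^T=\sum_k\frac{g_kg_k^T}{2(1-\lambda_k)}.\qquad∎$$

**Proof of Corollary 3.6.** In cases (i)–(iii) we have $\zeta<b$, and in case (iv) $\zeta=\min\{a,b\}$. If $a<b$, only cases (i) and (iv) occur, so $\zeta\le a$. The stated range of $c$ is the part of case (i) where $\zeta_3<\min\{\zeta_1,\zeta_2\}$. There (5) reduces to $\Theta=\mathbf m$. ∎

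## F Background Theory

**Theorem F.1** (Benaïm, 1999, Proposition 4.1, Theorem 5.7 and Section 6). *Let $h$ be locally Lipschitz with linear growth, and let $\beta_n>0$ satisfy $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Suppose that the sequence $\theta_{n+1}=\theta_n+\beta_{n+1}(h(\theta_n)+U_{n+1})$ is bounded and that, with $n'$ as in Appendix C,*

$$\max_{n\le m\le n'}\Big\|\sum_{s=n}^{m-1}\beta_{s+1}U_{s+1}\Big\|\to0.$$

*Then its limit set is compact, connected and internally chain transitive for $\dot\theta=h(\theta)$. It is a single equilibrium if the ODE has a globally asymptotically stable equilibrium, or a strict Lyapunov function and isolated equilibria.*

**Theorem F.2** (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device). *For each $n$, let $(Z_{n,s})_{s\le n}$ be vector martingale differences with respect to one filtration $(\mathcal F_s)$. Suppose that $\sum_s\mathbb E\|Z_{n,s}\|^4\to0$ and that $\sum_s\mathbb E[Z_{n,s}Z_{n,s}^T\mid\mathcal F_{s-1}]$ tends in probability to a deterministic matrix $V$. Then $\sum_sZ_{n,s}$ converges in distribution to $N(0,V)$, and the same holds conditionally on any event of positive probability.*
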